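# Recursive Quantile Estimation: Matching Tail Bounds and Exact Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the tail of the Polyak–Ruppert averaged stochastic gradient descent (SGD) estimator of a quantile. Under the smoothness assumption of Chen, Keilbar and Wu (2023), and with no moment condition, we prove upper and lower bounds that match up to constants for every distribution, every sample size $n$ and every deviation $x$ above the order $n^{-1/2}$. For learning rates of order $k^{-\beta}$, the worst-case exponent is $\min\{nx^2,(nx)^{1/(2-\beta)}\}$. For a large class of heavy-tailed laws we also find the exact constant in the exponent, including at the transition out of the Gaussian range. The worst-case bound holds uniformly in the quantile level and gives the sharp dimension threshold for simultaneous consistency.

**Keywords:** Quantiles, stochastic gradient descent, Polyak–Ruppert averaging, concentration, large deviations

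## 1. Introduction

A quantile of a data stream can be tracked in constant memory by the SGD recursion of Robbins and Monro (1951). Once the iterates are averaged (Ruppert, 1988; Polyak and Juditsky, 1992), the estimator has the same normal limit as the sample quantile. Monitoring many streams, or selecting the best of several, involves error probabilities too small to be described by this limit.

Cardot et al. (2017) obtained finite-sample confidence balls for the geometric median, and Costa and Gadat (2021) obtained moment bounds for quantiles. Our starting point is the main theorem of Chen, Keilbar and Wu (2023), a stretched exponential tail bound whose optimality they left open. The strongest later bound known to us is that of Chen, Keilbar and Wu (2025), for a smoothed recursion. Wei et al. (2025) treat constant learning rates. The general theorem of Khodadadian and Zubeldia (2025) requires each random update to be smooth near the target, which excludes the quantile score.

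This paper settles the optimality question. Our main result bounds the tail probability from above and below by one explicit rate function. We then compute the exact exponent for heavy-tailed data, and give confidence bounds with the classical leading constants, uniformly over quantile levels and without smoothing.

Several ideas come from earlier work. Summation by parts is the standard tool for averaged SGD. Time-varying exponential supermartingales were used for stochastic approximation by Chen, Maguluri and Zubeldia (2025), and piecewise Lyapunov functions by Zhang et al. (2025). Passing from a grid to all levels through a monotone smoothed recursion is the method of Chen, Keilbar and Wu (2025). Large areas caused by one long excursion are familiar from queueing theory (Duffy and Meyn, 2011). The form of our exact exponent parallels that for sums of Weibull-like variables (Nagaev, 1969; Brosset et al., 2020). The main new tools are two bounds on the area under the SGD path, Lemmas 6.3 and 6.5.

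Section 2 sets up the problem and Section 3 states the results. Section 4 applies them to best arm identification, Section 5 concludes, and Section 6 contains the proofs.

We write $y^+=\max\{y,0\}$ and $\mathrm{kl}(a,q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$, and $\inf\emptyset=\infty$.

## 2. Overview of the Problem

For each $1\le i\le p$, let $X_{i,1},X_{i,2},\dots$ be i.i.d. with distribution function $F_i$, density $f_i$ and quantile function $Q_i$. Fix $1/2<\beta<1$ and $c_\gamma>0$, and put $\gamma_k=c_\gamma k^{-\beta}$. From a constant $Y_{i,1}(\tau)=y_i$ with $|y_i|\le c_y$, define

$$Y_{i,k+1}(\tau)=Y_{i,k}(\tau)+\gamma_k\big(\tau-\mathbf 1\{X_{i,k+1}\le Y_{i,k}(\tau)\}\big),\qquad \bar Y_{i,n}(\tau)=\frac1n\sum_{k=1}^nY_{i,k}(\tau).\tag{1}$$

We drop $i$ and $\tau$ when they are fixed.

Some results allow smoothing. A recursion has *bandwidth* $b\ge0$ if the indicator in (1) is replaced by a function $B_{k+1}$ of $X_1,\dots,X_{k+1}$ such that

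$$\mathbf 1\{X_{k+1}\le Y_k-b\gamma_k\}\le B_{k+1}\le\mathbf 1\{X_{k+1}\le Y_k+b\gamma_k\}.$$

The case $b=0$ is (1). The class also contains the algorithm of Chen, Keilbar and Wu (2025).

Theorem 3.2 of Chen, Keilbar and Wu (2023) states that

$$\mathbb P(|\bar Y_n-Q|>x)\le C\Big(n^{1+\beta}e^{-cn^{1-\beta^2}x}+n^{1+\beta}e^{-cn^{\beta(1-\beta)}\sqrt x}+e^{-cnx^2}\Big).\tag{2}$$

This gives no information at the scale $x\asymp n^{-1/2}$, and for fixed $x$ its exponent is of smaller order than $n^{1/4}$. The 2025 bound is stronger, but it still contains a term whose exponent is at most of order $(nx)^{1/2}$.

To describe the true rate, put $\nu=(1-\beta)/(2-\beta)\in(0,1/3)$ and, for $y\ge0$,

$$D(y)=\mathrm{kl}\big(\tau,F(Q+y)\big),\qquad H(y)=-\log\{1-F(Q+y)\}.$$

Our rate function is

$$R_n(x)=\inf_{(nx)^{1/(2-\beta)}\le t\le n}tD(nx/t)=nx\inf_{x\le y\le (nx)^\nu}\frac{D(y)}y .\tag{3}$$

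It is nondecreasing in $x$ and has a simple interpretation. The average is displaced by $x$ if the iterates stay for $t$ steps at height $y=nx/t$ above $Q$. Each such step costs about $D(y)$ in log-probability. The constraint on $t$ says that $y\le t^{1-\beta}$, which is the order of the distance that can be covered in $t$ steps. The choice $t=n$ gives the Chernoff exponent $nD(x)$ of the sample quantile.

## 3. Theoretical Results

Throughout we impose the condition used for (2).

**Assumption 3.1** *Fix $0<\tau_0<\tau_1<1$. Each $f_i$ is differentiable with $|f_i'|\le c_f$. For all $i$ and $\tau\in[\tau_0,\tau_1]$, we have $f_i(Q_i(\tau))\ge c_\tau>0$ and $|Q_i(\tau)|\le M$.*

Levels $\tau$ always lie in $[\tau_0,\tau_1]$. In non-asymptotic statements, $c,C,C',\dots$ are positive constants depending only on $\beta,c_\gamma,c_y,\tau_0,\tau_1,c_\tau,c_f,M$ and $b$. In particular, they do not depend on the tails of $F$.

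### 3.1 Bounds for the Iterates

**Theorem 3.1** *For a recursion of bandwidth $b$, all $n\ge1$ and all $u\ge1$, with probability at least $1-e^{-u}$,*

$$\sup_{k\ge1}|Y_k-Q|\le Cu^{1-\beta},\qquad \sum_{k=1}^n\min\{(Y_k-Q)^2,1\}\le C(u+n^{1-\beta}),$$

$$\min\{(Y_n-Q)^2,|Y_n-Q|\}\le Cun^{-\beta}.$$

The last bound gives $\mathbb P(|Y_n-Q|>x)\le C\exp(-cn^\beta\min\{x^2,x\})$. The corresponding bound of Chen, Keilbar and Wu (2023) is $Cn^\beta\exp(-cn^{\beta(1-\beta)}x)$.

### 3.2 Matching Bounds for the Averaged SGD Algorithm

The following is our main result. The lower tail is obtained by replacing $X$ with $-X$ and $\tau$ with $1-\tau$.

**Theorem 3.2** *For the recursion (1), all $n\ge1$ and all $x\ge C'n^{-1/2}$,*

$$\exp\{-CR_n(Cx)\}\ \le\ \mathbb P(\bar Y_n-Q>x)\ \le\ \exp\{-cR_n(cx)\}.$$

**Corollary 3.3** *Consider the recursion (1).*

*(a) For all $n\ge1$ and $x>0$,*

$$\mathbb P(|\bar Y_n-Q|>x)\le C\exp\big(-c\min\{nx^2,(nx)^{1/(2-\beta)}\}\big).\tag{4}$$

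*(b) There is a family of laws satisfying Assumption 3.1 with common constants such that, whenever $C'n^{-1/2}\le x\le cn^{1-\beta}$, some member has*

$$\mathbb P(\bar Y_n-Q>x)\ge\exp\big(-C\min\{nx^2,(nx)^{1/(2-\beta)}\}\big).$$

*(c) For fixed $F$ and $x>0$, we have $\limsup_n n^{-1}\log\mathbb P(\bar Y_n-Q>x)<0$ if and only if $\mathbb Ee^{tX_1}<\infty$ for some $t>0$.*

Since $1/(2-\beta)>2/3$, the bound (4) improves on (2), and by (b) its exponent is optimal. Part (c) separates averaged SGD from the sample quantile, whose error probability decays exponentially without any moment condition.

### 3.3 The Exact Exponent

Let $\sigma^2=\tau(1-\tau)/f(Q)^2$ and $\lambda(h)=\inf_{0<y\le h}H(y)/y$. Define

$$c_*=\frac{\tau c_\gamma}{1-\beta},\qquad \omega=(1-\tau)^{-1/(1-\beta)},$$

$$m(a)=\Big\{\frac{(2-\beta)a}{c_\gamma(\omega-1)}\Big\}^{1/(2-\beta)},\qquad J(a)=\int_0^{m(a)}H(c_*t^{1-\beta})\,dt.$$

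To first order, a path that rises for $m(a)$ steps and then falls back to $Q$ encloses area $a$, and it costs $J(a)$.

**Theorem 3.4** *Consider the recursion (1) with $F$ and $\tau$ fixed. Let $x=x_n>0$ satisfy $nx^2\to\infty$.*

*(i) If $x/\lambda((nx)^\nu)\to0$, then $-\log\mathbb P(\bar Y_n-Q>x)\sim nx^2/(2\sigma^2)$.*

*(ii) If $H$ is finite and regularly varying at infinity with index $\alpha\in[0,1)$, and $x=o(n^{1-\beta})$, then*

$$-\log\mathbb P(\bar Y_n-Q>x)\sim I_n(x):=\min_{0\le z\le x}\Big\{\frac{n(x-z)^2}{2\sigma^2}+J(nz)\Big\}.$$

Part (ii) covers polynomial tails, lognormal tails and Weibull tails of shape less than one. It applies at all scales between the standard error and the largest possible error, which is of order $n^{1-\beta}$. For example, Student's law with $d$ degrees of freedom has $H(y)\sim d\log y$, so for fixed $x$,

$$-\log\mathbb P(\bar Y_n-Q>x)\sim d\,\frac{1-\beta}{2-\beta}\Big\{\frac{(2-\beta)nx}{c_\gamma(\omega-1)}\Big\}^{1/(2-\beta)}\log n .$$

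### 3.4 Uniform Confidence Bounds

Put $\rho=\min\{\beta-\frac12,\frac{1-\beta}3\}$ and $r_n(u)=n^{-\rho/2}\sqrt{u/n}+u^{2-\beta}/n$.

**Theorem 3.5** *For recursions of bandwidth $b$, all $n\ge1$ and all $u\ge1$, each of the following holds with probability at least $1-3e^{-u}$:*

$$|\bar Y_n-Q|\le\sigma\sqrt{2u/n}+Cr_n(u),\tag{5}$$

$$\sup_{\tau_0\le\tau\le\tau_1}f(Q(\tau))\,|\bar Y_n(\tau)-Q(\tau)|\le\sqrt{u/(2n)}+Cr_n(u).\tag{6}$$

Thus (4) also holds for smoothed recursions and for the supremum over $\tau$, which improves the bound of Chen, Keilbar and Wu (2025). A union bound gives

$$\max_{i\le p}\sup_\tau|\bar Y_{i,n}(\tau)-Q_i(\tau)|=O_{\mathbb P}\Big(\sqrt{\frac{\log 2p}n}+\frac{(\log 2p)^{2-\beta}}n\Big).$$

Simultaneous consistency therefore holds when $\log p=o(n^{1/(2-\beta)})$, whereas (2) requires $\log p=o(n^{\beta(1-\beta)})$.

The new condition is sharp. Suppose $\log p\ge\delta n^{1/(2-\beta)}$, and take independent coordinates with the law in Corollary 3.3(b). For a small fixed $x$, the maximal error exceeds $x$ with probability at least $1-\exp\{-pe^{-C(nx)^{1/(2-\beta)}}\}$, which tends to one.

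## 4. Application to Best Arm Identification

Consider $p$ independent arms, one of which has the strictly largest $\tau$-quantile. Let $0<\Delta_{(2)}\le\dots\le\Delta_{(p)}$ be the quantile gaps of the others. For a budget $n>p$, put $N=(n-p)/(\frac12+\sum_{j=2}^pj^{-1})$.

In phase $r=1,\dots,p-1$, the successive rejects rule (Audibert et al., 2010) samples every surviving arm until it has $n_r=\lceil N/(p+1-r)\rceil$ observations. It then removes the arm with the lowest estimate. Following Chen, Keilbar and Wu (2023), we use the estimates (1). Let $e_n$ be the probability of selecting a wrong arm, and let $K_q=\max_{j\ge2}j\Delta_{(j)}^{-q}$.

**Corollary 4.1** *We have*

$$e_n\le Cp^2\exp\big(-c\min\{N/K_2,(N/K_1)^{1/(2-\beta)}\}\big).$$

*If $p=2$ and $n_1\Delta_{(2)}^2\ge C$, then $e_n\ge\frac12\exp\{-CR_{n_1}(C\Delta_{(2)})\}$, where $R$ is computed for the inferior arm.*

**Proof** One of the $r$ worst arms is present in phase $r$. If the best arm is removed in that phase, then it or one of those $r$ arms has an error of at least $\Delta_{(p+1-r)}/2$. Apply (4) and sum over arms and phases.

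For $p=2$, the best arm has error at most $\Delta_{(2)}$ with probability at least $1/2$. The selection is then wrong if the inferior arm is overestimated by more than $2\Delta_{(2)}$. Apply Theorem 3.2 and independence. ∎

In particular, with two Student arms, $e_n$ decays more slowly than $e^{-cn}$ for every $c>0$.

## 5. Conclusion

The tail of the averaged SGD quantile estimator is described by the rate function (3). For heavy-tailed data it is Gaussian at first, and further out it is governed by one excursion at the start of the run. We have not optimized the constants in Theorem 3.2, and the exact constant at fixed $x$ is proved only under the hypothesis of Theorem 3.4(ii).

## 6. Proofs for Results in Section 3

Write $W_k=Y_k-Q$ and $Z_{k+1}=\tau-B_{k+1}$, so that $W_{k+1}=W_k+\gamma_kZ_{k+1}$. Let $\mathbb E_k$ denote expectation given $X_1,\dots,X_k$. Put $f_0=f(Q)$ and

$$G(y)=F(Q+y)-\tau,\qquad g(y)=\max\{-1,\min\{y,1\}\},\qquad \eta_{k+1}=\tau-\mathbf 1\{X_{k+1}\le Q\}.$$

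With all sums taken over $1\le k\le n$, define

$$S_n=\sum\eta_{k+1},\quad V_n=\sum g(W_k)^2,\quad A_\ell=\sum(W_k-\ell)^+,\quad A^-=\sum(-W_k-1)^+.$$

Every path satisfies

$$n(\bar Y_n-Q)=\sum_{k=1}^ng(W_k)+A_1-A^-,\qquad |W_k|\le C_0k^{1-\beta}.\tag{7}$$

A $c_f$-Lipschitz density is bounded by $\sqrt{c_f}$. Taylor's formula and the monotonicity of $G$ therefore give a constant $\mu\in(0,1)$ such that

$$gG\ge\mu g^2,\qquad |G-f_0g|\le Cg^2,\qquad |\mathbb E_kZ_{k+1}+G(W_k)|\le C\gamma_k.\tag{8}$$

Next, $2(a-q)^2\le\mathrm{kl}(a,q)\le(a-q)^2/\{q(1-q)\}$ and $(1-\tau)H-\log2\le D\le H$. Hence, for a constant $y_0\in(0,1]$,

$$D(y)\ge2\mu^2\min\{y^2,1\},\qquad D(y)\le Cy^2\ \ (y\le y_0),\qquad H(y)\le CD(y)\ \ (y\ge1).\tag{9}$$

The first inequality and (3) imply

$$R_n(x)\ge2\mu^2\min\{nx^2,(nx)^{1/(2-\beta)}\}.\tag{10}$$

When $b=0$, we call step $k$ *up* if $X_{k+1}>Y_k$ and *down* otherwise.

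### 6.1 Proof of Theorem 3.1

Let $\Lambda_k(\theta)=\log\mathbb E_ke^{\theta Z_{k+1}}$.

**Lemma 6.1** *Let $\Psi$ have a 1-Lipschitz derivative, let $w_k\ge0$ be deterministic, and fix $s\ge1$ and $u>0$. With probability at least $1-e^{-u}$, for all $j\ge s$,*

$$w_j\Psi(W_j)\le u+w_s\Psi(W_s)+\sum_{k=s}^{j-1}\Big\{\Lambda_k(\theta_k)+(w_{k+1}-w_k)\Psi(W_k)+\tfrac12w_{k+1}\gamma_k^2\Big\},$$

*where $\theta_k=w_{k+1}\gamma_k\Psi'(W_k)$.*

**Proof** Taylor's formula gives

$$w_{k+1}\Psi(W_{k+1})\le w_{k+1}\Psi(W_k)+\theta_kZ_{k+1}+\tfrac12w_{k+1}\gamma_k^2.$$

The process $\exp\sum_{k=s}^{j-1}\{\theta_kZ_{k+1}-\Lambda_k(\theta_k)\}$ is a positive martingale of mean one. By Ville's inequality, the probability that it ever exceeds $e^u$ is at most $e^{-u}$. ∎

**Proof of Theorem 3.1** Let $s=\lceil u\rceil$ and $\xi_{k+1}=Z_{k+1}-\mathbb E_kZ_{k+1}$. By the maximal Azuma inequality, with probability at least $1-2e^{-u}$,

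$$\sup_{j\ge s}\Big|\sum_{k=s}^j\gamma_k\xi_{k+1}\Big|\le\Big(2u\sum_{k\ge s}\gamma_k^2\Big)^{1/2}\le Cu^{1-\beta}.$$

Suppose $j\ge s$ and $W_j>b\gamma_1$. Let $l\ge s$ be the smallest index such that $W_k>b\gamma_1$ throughout $[l,j]$. Either $l=s$ or $W_l\le(b+1)\gamma_1$. On $[l,j]$ we have $\mathbb E_kZ_{k+1}\le0$, so

$$W_j\le W_l+\sum_{k=l}^{j-1}\gamma_k\xi_{k+1}.$$

The same argument applies below zero. Using (7) for the indices up to $s$, we obtain

$$\sup_k|W_k|\le h:=C_1u^{1-\beta},\qquad C_1\ge1.\tag{11}$$

Now take $\Psi(y)=\int_0^yg$. Then $\Psi(y)\ge\frac12\min\{y^2,|y|\}$, and $\Psi(y)\le hg(y)^2$ for $|y|\le h$. Hoeffding's lemma and (8) give

$$\Lambda_k(tg(W_k))\le-\tfrac34\mu t\,g(W_k)^2+Ct\gamma_k,\qquad0\le t\le\mu.$$

Redefine $s=\lceil Ku\rceil$, with the constant $K$ so large that $k^{\beta-1}/c_\gamma\le\mu/(4h)$ for $k\ge s$. Let $w_k=t_k/\gamma_k$, where

$$0<t_k\le\mu/2,\qquad 0\le t_{k+1}-t_k\le\mu\gamma_kt_{k+1}/(4h).$$

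For $k\ge s$ we then have $t_{k+1}\le w_{k+1}\gamma_k\le2t_{k+1}$ and $0\le w_{k+1}-w_k\le\mu t_{k+1}/(2h)$. Also $w_s\Psi(W_s)\le Cu$ by (7). On (11), outside a further event of probability $e^{-u}$, Lemma 6.1 yields

$$\frac{t_j\Psi(W_j)}{\gamma_j}+\frac\mu4\sum_{k=s}^{j-1}t_{k+1}g(W_k)^2\le Cu+C\sum_{k=s}^{j-1}t_{k+1}\gamma_k\qquad(j\ge s).\tag{12}$$

The choice $t_k\equiv\mu/2$ proves the second bound, since the indices below $s$ contribute at most $s$.

The third bound follows from (7) if $n\le s$. Otherwise take $t_k=\mu/2$ for $k\ge n$, and $t_k=t_{k+1}/\{1+\mu\gamma_k/(4h)\}$ for $k<n$. Then $t_{k+1}\gamma_k\le Ch(t_{k+1}-t_k)$ for $k<n$. So the right side of (12) at $j=n$ is at most $Cu$.

The total failure probability is at most $4e^{-u}$. Replacing $u$ by $3u$ completes the proof. ∎

### 6.2 Auxiliary Lemmas

The first lemma treats the clipped sum in (7).

**Lemma 6.2** *For bandwidth $b$ and $u\ge1$, there is an event $\Omega_u$ of probability at least $1-e^{-u}$ on which the first two bounds of Theorem 3.1 hold and*

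$$\Big|\sum_{k=1}^ng(W_k)-\frac{S_n}{f_0}\Big|\le C\big(n^{-\rho}\sqrt{nu}+n^{1/4}u^{3/4}\big).\tag{13}$$

*Moreover,*

$$\mathbb P\Big(\Big|\sum_{k=1}^ng(W_k)\Big|>C\sqrt{nu}\Big)\le e^{-u}.\tag{14}$$

**Proof** Both displays are trivial for $u>n$. Let $u\le n$, and work on the event of Theorem 3.1 for $n+1$. Summation by parts gives

$$\sum_{k=1}^nZ_{k+1}=\frac{W_{n+1}}{\gamma_n}-\frac{W_1}{\gamma_1}-\sum_{k=2}^nW_k(\gamma_k^{-1}-\gamma_{k-1}^{-1}).$$

The boundary terms are $O(\sqrt{un^\beta}+u)$. In the last sum, each term with $|W_k|>1$ is $O(1)$ by (7), and there are at most $V_n$ of them. By Cauchy–Schwarz, the other terms contribute $O(V_n^{1/2}n^{\beta-1/2})$. Hence

$$\Big|\sum_{k=1}^nZ_{k+1}\Big|\le C\big(\sqrt{un^\beta}+u+n^{1-\beta}\big).$$

Let $M_n=\sum_{k=1}^n(Z_{k+1}-\eta_{k+1}-\mathbb E_kZ_{k+1})$. By (8),

$$f_0\sum_{k=1}^ng(W_k)=S_n+M_n-\sum_{k=1}^nZ_{k+1}+O(V_n+n^{1-\beta}).$$

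Since $|Z_{k+1}-\eta_{k+1}|\le\mathbf 1\{|X_{k+1}-Q|\le|W_k|+b\gamma_k\}$, the martingale $M$ has increments bounded by 2. Its predictable variation satisfies

$$\langle M\rangle_n\le C(\sqrt{nV_n}+n^{1-\beta})\le v:=C(\sqrt{nu}+n^{1-\beta/2}).$$

Freedman's (1975) inequality gives $\mathbb P(|M_n|>\sqrt{2vu}+2u,\ \langle M\rangle_n\le v)\le2e^{-u}$. Outside this event, the left side of (13) is at most

$$C\sqrt{nu}\,\big(n^{-(1-\beta)/2}+n^{1/2-\beta}+n^{-\beta/4}\big)+Cn^{1/4}u^{3/4}.$$

Each of the three powers in parentheses is at most $n^{-\rho}$. Multiplying $u$ by a constant proves (13). Hoeffding's inequality for $S_n$ then gives (14) in the same way. ∎

The next lemma brings in the tail of $F$.

**Lemma 6.3** *Let $b=0$. There is a constant $C_2\ge1$ with the following property. Suppose $\ell\ge1$, $a\ge C_2n^{1-\beta}$, $a^\nu\ge2\ell$, and $H(y)\ge\zeta y$ on $[\ell,a^\nu]$ for some $0<\zeta<\infty$. Then*

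$$\mathbb P(A_\ell>C_2a)\le e^{-c\zeta a}.$$

**Proof** Suppose $W_k\ge1$, and put $q=e^{-H(W_k)}$, so that $q\le1-\tau-\mu$. For finite $0\le\theta\le\mu H(W_k)/2$,

$$\Lambda_k(\theta)=-(1-\tau)\theta+\log\{1+q(e^\theta-1)\}\le-(1-\tau)\theta+\theta q^{1-\mu/2}\le-\mu\theta/2.\tag{15}$$

Here we used $e^\theta-1\le\theta e^\theta$ and $q^{1-\mu/2}\le q+\mu/2$.

Put $m=a^{1/(2-\beta)}$ and $h=a^\nu=m^{1-\beta}$, so that $mh=m^\beta h^2=a$. Choose constants $\epsilon\le1\le K$ with $C_0\epsilon^{1-\beta}\le1/2$ and $K^{\beta-1}/c_\gamma\le\mu/2$. Let $s=\lfloor\epsilon m\rfloor$. For large $C_2$ we have $s\ge\epsilon m/2\ge1$. By (7), $W_k\le h/2$ for $k\le s$. These indices contribute at most $a$ to $A_\ell$, so we may assume $s\le n$.

Apply Lemma 6.1 with

$$\Psi(y)=\tfrac12\{(y-\ell)^+\}^2,\qquad w_k=\frac{\delta\zeta}{c_\gamma}\max\{k,Km\}^\beta,\qquad\delta=\frac{\epsilon\mu}{4K}.$$

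For $k\ge s$,

$$\delta\zeta\le w_{k+1}\gamma_k\le\mu\zeta/2,\qquad0\le w_{k+1}-w_k\le\delta\zeta\mu/(2h).$$

If $\ell<W_k\le h$, then $\theta_k\le\mu H(W_k)/2$, so (15) applies. Thus, whenever $W_k\le h$,

$$\Lambda_k(\theta_k)+(w_{k+1}-w_k)\Psi(W_k)\le-\tfrac14\delta\zeta\mu\,(W_k-\ell)^+.$$

Let $T$ be the first $k\le n$ with $W_k>h$, and let $T=n+1$ if there is none. Take $u=w_sh^2/20$, which is a constant multiple of $\zeta a$. For large $C_2$ we have $\sum_{k=s}^nw_{k+1}\gamma_k^2/2\le C\zeta n^{1-\beta}\le u$. So, with probability at least $1-e^{-u}$,

$$w_T\Psi(W_T)+\frac{\delta\zeta\mu}4\sum_{k=s}^{T-1}(W_k-\ell)^+\le w_s\Big\{\Psi(h/2)+\frac{h^2}{10}\Big\}.$$

Because $\ell\le h/2$, we have $\Psi(h)-\Psi(h/2)\ge h^2/8$. The display therefore forces $T=n+1$. It then bounds the sum by $Ca$. ∎

Lower bounds will come from prescribing the early steps and tilting the later ones.

**Lemma 6.4** *Let $b=0$. There is a constant integer $s_0$ with the following property. Let $s_0\le s\le n$, and prescribe the directions of steps $1,\dots,s-1$ so that step $k$ is up whenever $W_k\le0$. Let $P_0$ be the probability that these directions are followed. For $0\le v\le\tau_0/2$ there is an event $E$ on which they are followed, $A^-\le C$ and $S_n\ge nv-2s-\sqrt n$, and which satisfies*

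$$\mathbb P(E)\ge\tfrac12P_0\exp\{-n\,\mathrm{kl}(\tau-v,\tau)-Cv\sqrt n\}.$$

**Proof** Once $\gamma_k\le1/2$, the prescribed path cannot leave $[-1/2,\infty)$. From that time it reaches this set in a bounded number of steps, by (7) and $\sum\gamma_k=\infty$. We can therefore choose $s_0$ so that $W_k\ge-1/2$ for $s_0\le k\le s$, and also $\sum_{k\ge s_0}\gamma_k^2\le1/64$.

Define $\mathbb P'$ by changing the law of $X_{s+1},\dots,X_{n+1}$. Multiply the density by $(\tau-v)/\tau$ below $Q$ and by $(1-\tau+v)/(1-\tau)$ above $Q$. Let $N=n-s+1$ and $\xi'_{k+1}=Z_{k+1}-\mathbb E'_kZ_{k+1}$. Let $E$ be the event that the directions are followed and

$$\Big|\sum_{k=s}^n(\eta_{k+1}-v)\Big|\le\sqrt N,\qquad\max_{s\le j\le n}\Big|\sum_{k=s}^j\gamma_k\xi'_{k+1}\Big|\le\frac14.$$

The inequalities of Chebyshev and Kolmogorov give $\mathbb P'(E)\ge P_0/2$.

The first condition implies the bound on $S_n$. Under $\mathbb P'$ the drift is nonnegative when $W_k\le0$. The argument leading to (11) thus shows that $W_k\ge-1$ for $s\le k\le n$ on $E$. Only indices below $s_0$ contribute to $A^-$, so $A^-\le C$. Finally, on $E$,

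$$\log\frac{d\mathbb P'}{d\mathbb P}=N\,\mathrm{kl}(\tau-v,\tau)+\log\Big\{\frac{\tau(1-\tau+v)}{(1-\tau)(\tau-v)}\Big\}\sum_{k=s}^n(\eta_{k+1}-v)\le n\,\mathrm{kl}(\tau-v,\tau)+Cv\sqrt n.\qquad∎$$

### 6.3 Proofs of Theorem 3.2 and Corollary 3.3

**Upper bound.** It suffices to show that $\mathbb P(\bar Y_n-Q>Cz)\le3e^{-cR_n(z)}$ whenever $z\sqrt n$ exceeds a large constant. The factor 3 is then absorbed by (10).

Put $a=nz$ and $\ell=\max\{1,z\}$. We may assume $a\ge C_2n^{1-\beta}$ and $a^\nu\ge2$. If $a^\nu<2z$, then $n^{1-\beta}<4z$, and the probability is zero by (7).

Otherwise $a^\nu\ge2\ell$, and (3) gives $H(y)\ge D(y)\ge yR_n(z)/a$ on $[\ell,a^\nu]$. Lemma 6.3 yields

$$\mathbb P(A_\ell>C_2nz)\le e^{-cR_n(z)},$$

where we let $\zeta\to\infty$ if $R_n(z)=\infty$. For $z\ge y_0$ this is enough, since $\bar Y_n-Q\le\ell+A_\ell/n$. For $z<y_0$ we have $\ell=1$ and $R_n(z)\le nD(z)\le Cnz^2$. The claim then follows from (7) and from (14) with $u=nz^2$.

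**Lower bound.** We first show that, for a small constant $x_0$,

$$\mathbb P(\bar Y_n-Q>x)\ge e^{-Cnx^2},\qquad C'n^{-1/2}\le x\le x_0.\tag{16}$$

Use Lemma 6.4 with $s=s_0$, $v=3f_0x$, and step $k$ up exactly when $W_k\le0$. Then $P_0\ge\min\{\tau,1-\tau\}^{s_0}$, so $\mathbb P(E)\ge e^{-C_3nx^2}$ for some $C_3\ge1$. For large $C'$ we have $S_n/f_0-A^-\ge2nx$ on $E$.

With $u=2C_3nx^2$, the right side of (13) is at most $Cnx(n^{-\rho}+\sqrt x)$. This is less than $nx$ if $x_0$ is small and $C'$ is large, because $n\ge(C'/x_0)^2$. So $\bar Y_n-Q>x$ on $E\cap\Omega_u$, which proves (16).

Now let $x\ge C'n^{-1/2}$ be arbitrary. Put $z=Kx$, with the constant $K\ge1$ chosen below. Fix $t\in[(nz)^{1/(2-\beta)},n]$ and let $y=nz/t$, so that $z\le y\le t^{1-\beta}$. By (3), it suffices to prove

$$\mathbb P(\bar Y_n-Q>x)\ge e^{-CtD(y)}.\tag{17}$$

Let $y_1$ be a large constant, and require $K\ge y_1/x_0$. If $y\le y_1$, then $x\le x_0$ and $tD(y)\ge cty^2\ge cnx^2$. So (16) implies (17).

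If $y>y_1$, use Lemma 6.4 with $s=\lfloor t\rfloor$, $v=0$, and step $k$ up exactly when $W_k\le y$. Each prescribed step has probability at least $\min\{e^{-H(y)},\tau\}$. By (9), $\mathbb P(E)\ge e^{-CtD(y)}$. For $t/2\le k\le t$, the prescribed path satisfies

$$W_k\ge\min\Big\{W_1+\tau\sum_{l<k}\gamma_l,\ y-\gamma_1\Big\}\ge1+cy,$$

provided $y_1$ is large. Hence $A_1-A^-\ge cKnx-C$ on $E$, with $c$ and $C$ independent of $K$.

By (14), there is $C_4\ge1/x_0$ such that the event $E'=\{\sum_{k\le n}g(W_k)<-C_4nx\}$ has probability at most $e^{-2nx^2}$. This event is empty if $x>x_0$. Choose $K$ so large that, by (7), $\bar Y_n-Q>x$ on $E\setminus E'$.

If $\mathbb P(E')\le\mathbb P(E)/2$, then (17) follows. Otherwise $x\le x_0$ and $e^{-CtD(y)}\le2e^{-2nx^2}\le e^{-nx^2}$, so (16) implies (17). ∎

**Proof of Corollary 3.3** Part (a) follows from Theorem 3.2, (10) and reflection. The prefactor covers $x<C'n^{-1/2}$.

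For (b), take the mixtures $(1-\epsilon)N(0,1)+\epsilon N(\theta,1)$ with $\epsilon=(1-\tau_1)/2$ and $\theta\ge0$. Their $\tau$-quantiles lie between the standard normal quantiles of levels $\tau_0$ and $\tau_1/(1-\epsilon)<1$. So Assumption 3.1 holds uniformly in $\theta$. On any given bounded interval, $H\le\log(2/\epsilon)$ for large $\theta$, and hence $D(y)\le C\min\{y^2,1\}$ there. Now bound $R_n(Cx)$ by taking the two endpoint values of $t$ in (3).

For (c), note that $R_n(x)/n\to x\inf_{y\ge x}D(y)/y$. By (9) and $D\le H$, this limit is positive exactly when $\liminf_{y\to\infty}H(y)/y>0$. That is equivalent to the stated moment condition. ∎

### 6.4 Proof of Theorem 3.4

The exact constant comes from a deterministic inequality. It shows that, to first order, an initial run of up steps is the cheapest way to enclose a given area.

Put $\kappa=c_\gamma(\omega-1)/c_*$. For $L\ge\max\{|W_1|,\,1+(2+1/\kappa)\gamma_1\}$, let

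$$\mathcal U=\{k\le n:\text{ step }k\text{ is up and }W_{k+1}>L\}.$$

For $k\in\mathcal U$ we have $W_k>L-\gamma_1\ge1$.

**Lemma 6.5** *Every path of (1) satisfies*

$$\sum_{k\in\mathcal U}H(W_k)\ge J_L(A_L),\qquad\text{where }\ J_L(a)=\int_0^{m(a)}c_*t^{1-\beta}\lambda(L+c_*t^{1-\beta})\,dt.$$

**Proof** Let $\pi$ be the measure that puts mass $W_k$ at the point $W_k$ for each $k\in\mathcal U$. We bound its total mass and then its distribution function. Both steps use

$$W_{k+1}-L\le\tau\sum_{l\le k}\gamma_l\le\min\{c_*k^{1-\beta},k\gamma_1\}.\tag{18}$$

*Total mass.* The area under a path that only descends from height $y$ at time $k$ is

$$\Phi_k(y)=\sum_{j\ge k}\Big(y-(1-\tau)\sum_{l=k}^{j-1}\gamma_l\Big)^+.$$

Let $N_k(y)$ be the number of positive terms. Suppose $y=rc_*k^{1-\beta}$ with $0<r\le1$. Comparison with an integral, followed by convexity in $r$, shows that every positive term has

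$$j<k\Big(1+\frac{r\tau}{1-\tau}\Big)^{1/(1-\beta)}\le k\{1+r(\omega-1)\}.$$

Thus $N_k(y)\le1+\kappa y/\gamma_k$.

We have $\Phi_k(y)=y^++\Phi_{k+1}(y-(1-\tau)\gamma_k)$, and an up step ends $\gamma_k$ higher than a down step. Therefore

$$(W_k-L)^+\le\Phi_k(W_k-L)-\Phi_{k+1}(W_{k+1}-L)+\gamma_kN_{k+1}(W_{k+1}-L)\mathbf 1\{k\in\mathcal U\}.$$

For $k\in\mathcal U$, (18) and the choice of $L$ bound the last term by

$$\gamma_1+\kappa(1+1/k)(W_{k+1}-L)\le\gamma_1+\kappa(W_k+2\gamma_1-L)\le\kappa W_k.$$

Sum over $k$ and use $\Phi_1(W_1-L)=0$. This shows that $\pi$ has total mass at least $A_L/\kappa$.

*Distribution function.* Let $\Gamma(y)=\frac{c_*}{2-\beta}(y^+/c_*)^{1/\nu}$. This function is convex and nondecreasing, and $\tau\gamma_k\Gamma'(y)\le y$ for $0\le y\le c_*k^{1-\beta}$. By (18),

$$\Gamma(W_{k+1}-L)-\Gamma(W_k-L)\le W_k\mathbf 1\{k\in\mathcal U\}.$$

If the path exceeds $y\ge L$ by time $n$, summing up to the first such time gives $\pi((0,y])\ge\Gamma(y-L)$. If it does not, then $(0,y]$ carries all of $\pi$. So for every $y>0$,

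$$\pi((0,y])\ge\min\{\Gamma(y-L),A_L/\kappa\}.$$

The right side is the distribution function of the image $\pi_0$ of the measure $c_*t^{1-\beta}dt$ on $[0,m(A_L)]$ under $t\mapsto L+c_*t^{1-\beta}$. Since $\lambda$ is nonnegative and nonincreasing, and $H(y)\ge y\lambda(y)$,

$$\sum_{k\in\mathcal U}H(W_k)\ge\int\lambda\,d\pi\ge\int\lambda\,d\pi_0=J_L(A_L).\qquad∎$$

**Proof of Theorem 3.4** Constants may now depend on $F$. Let $I=nx^2/(2\sigma^2)$ in case (i) and $I=I_n(x)$ in case (ii).

*Preliminaries.* In case (i), $x\to0$, because $\lambda$ is bounded on $[1,\infty)$.

In case (ii), we use the monotone equivalence theorem and Karamata's theorem (Bingham et al., 1987, Theorem 1.5.3 and Proposition 1.5.8). They give, as the arguments tend to infinity,

$$y\lambda(y)\sim H(y),\qquad J_L(a)\sim J(a)\sim\frac{m(a)H(c_*m(a)^{1-\beta})}{1+\alpha(1-\beta)}.$$

So $J$ is regularly varying with index $\{1+\alpha(1-\beta)\}/(2-\beta)<1$, and $m(a)=o(J(a))$. It follows that $I$ is of the order $\min\{nx^2,J(nx)\}$. For each fixed $r>1$ we also have $J(ra)\le r^2J(a)+O(1)$, and hence

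$$I_n(ry)\le r^2I_n(y)+O(1)\quad\text{uniformly in }n\text{ and }y>0.\tag{19}$$

By passing to subsequences, we may assume that $x\to0$ or $\inf_nx_n>0$. In the latter case $I=o(nx^2)$. The minimizer in $I_n(x)$ then satisfies $z\sim x$, so $I\sim J(nx)$.

In all cases $I\to\infty$, $I=O(nx^2)$ and $I=o(nx)$. By (7) and (13), on the event $\Omega=\Omega_{2I}$,

$$n(\bar Y_n-Q)=S_n/f_0+A_1-A^-+o(nx),\tag{20}$$

with a deterministic bound on the error.

*Lower bound on the probability.* Fix a small $\epsilon>0$ and put $x'=(1+\epsilon)x$. In case (i), let $z=0$. In case (ii), let $z$ be a minimizer in $I_n(x')$ if $x\to0$, and let $z=x'$ otherwise. Then $v=f_0(x'-z)\to0$ and

$$\frac{n(x'-z)^2}{2\sigma^2}+J(nz)\le\{(1+\epsilon)^2+o(1)\}I.$$

Let $m=\lceil m(nz)\rceil$ and $s=s_0+\lceil\omega m\rceil$, so that $s=o(\min\{n,nx\})$. Apply Lemma 6.4, with step $k$ up exactly when $k\le m$ or $W_k\le0$. Each prescribed step after the first $m$ has probability at least $\min\{\tau,1-\tau\}$. Hence

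$$-\log P_0\le\sum_{k\le m}H(|W_1|+c_*k^{1-\beta})+Cs\le(1+\epsilon)J(nz)+O(1).$$

Since $\mathrm{kl}(\tau-v,\tau)=(1+o(1))v^2/\{2\tau(1-\tau)\}$ and $v\sqrt n=O(\sqrt I)$, we get

$$-\log\mathbb P(E)\le\{(1+\epsilon)^3+o(1)\}I.$$

The prescribed path lies above the path that rises for $m$ steps and then only descends. So on $E$,

$$A_1\ge\frac{c_\gamma}{1-\beta}\int_0^{\omega m}\big\{\min(t,m)^{1-\beta}-(1-\tau)t^{1-\beta}\big\}dt-O(s)=\frac{c_\gamma(\omega-1)m^{2-\beta}}{2-\beta}-O(s).$$

This is at least $nz-o(nx)$. By (20), $\bar Y_n-Q\ge x'-o(x)>x$ on $E\cap\Omega$ for large $n$. The probability $\mathbb P(\Omega^c)\le e^{-2I}$ is negligible relative to $\mathbb P(E)$. Let $\epsilon\to0$.

*Upper bound in case (i).* Fix $0<\epsilon<1/2$. Apply Lemma 6.3 with $\ell=1$, $a=\epsilon nx/C_2$ and $\zeta=\lambda((nx)^\nu)$. Since $\zeta a/I\to\infty$, we have $\mathbb P(A_1>\epsilon nx)\le e^{-2I}$ for large $n$. By (20) and Bernstein's inequality,

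$$\mathbb P(\bar Y_n-Q>x)\le2e^{-2I}+\mathbb P\{S_n>(1-2\epsilon)f_0nx\}\le e^{-\{(1-2\epsilon)^2-o(1)\}I}.$$

Let $\epsilon\to0$.

*Upper bound in case (ii).* We have $\lambda(h)\ge H(0)/h$ and $\nu<1/3$. So part (i) applies when $x\le n^{-1/4}$, and it suffices because $I\le nx^2/(2\sigma^2)$.

Assume then that $x>n^{-1/4}$. Since $J(a)\ge ca^{1/(2-\beta)}$, we have $I\ge c\sqrt n\ge cn^{1-\beta}$. Hence $V_n\le CI$ on $\Omega$. For fixed $L$, this gives $A_1\le A_L+LV_n=A_L+o(nx)$ there.

Fix $0<\epsilon<1$. Put $\varphi(\theta)=\log\mathbb Ee^{\theta\eta_2}\ge0$ and $\delta_L=e^{1-\epsilon H(L-\gamma_1)}$. Let $h_k=H(W_k)$ for $k\in\mathcal U$, and $h_k=0$ otherwise. An up step from $W_k\ge0$ has conditional probability $e^{-H(W_k)}$. So for $0\le\theta\le1$,

$$\mathbb E_ke^{\theta\eta_{k+1}+(1-\epsilon)h_k}\le e^{\varphi(\theta)}+\delta_L\mathbf 1\{W_k\ge1\}\le e^{\varphi(\theta)+\delta_Lg(W_k)^2}.$$

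Iterating and applying Lemma 6.5, we obtain

$$\mathbb E\exp\{\theta S_n-n\varphi(\theta)+(1-\epsilon)J_L(A_L)-\delta_LV_n\}\le1.\tag{21}$$

Suppose $x\to0$. Fix an integer $N\ge3$ and put $x''=(1-2/N)x$. On $\Omega\cap\{\bar Y_n-Q>x\}$, (20) gives $S_n/f_0+A_L\ge(1-1/N)nx$ for large $n$. Let $z$ be the largest point of $\{0,x/N,\dots,x''\}$ with $A_L\ge nz$. Then either $z=x''$ or $S_n\ge f_0n(x''-z)$.

For each possible value of $z$, apply Markov's inequality to (21) with $\theta=f_0(x''-z)/\{\tau(1-\tau)\}$. Since $\varphi(\theta)\sim\tau(1-\tau)\theta^2/2$ as $\theta\to0$,

$$\mathbb P(\bar Y_n-Q>x)\le e^{-2I}+N\exp\{-(1-\epsilon-o(1))I_n(x'')+C\delta_LI\}.$$

Here $C$ does not depend on $L$. Use (19), and let $n\to\infty$, $L\to\infty$, $N\to\infty$ and $\epsilon\to0$, in this order.

Finally, suppose $\inf_nx_n>0$, so that $\sqrt{nI}=o(nx)$. By (7) and (14), outside an event of probability $2e^{-2I}$, the inequality $\bar Y_n-Q>x$ implies $A_L\ge(1-o(1))nx$ and $V_n\le CI$. Apply (21) with $\theta=0$, use $I\sim J(nx)$, and take the same limits. ∎

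### 6.5 Proof of Theorem 3.5

On $\Omega_u$,

$$A_1+A^-\le V_n\sup_k|W_k|\le C\{u^{2-\beta}+(nu)^{1-\beta}\}\le C\{u^{2-\beta}+n^{-\rho}\sqrt{nu}\}.$$

The term $n^{1/4}u^{3/4}$ in (13) is at most $u^{2-\beta}$ if $u\ge n^{1/(5-4\beta)}$. Otherwise it is at most $n^{-(1-\beta)/(5-4\beta)}\sqrt{nu}\le n^{-\rho}\sqrt{nu}$. So, with probability at least $1-e^{-u}$,

$$\Big|\bar Y_n-Q-\frac{S_n}{nf_0}\Big|\le C\Big(n^{-\rho}\sqrt{\frac un}+\frac{u^{2-\beta}}n\Big).\tag{22}$$

Bernstein's inequality gives $|S_n|\le\sqrt{2\tau(1-\tau)nu}+u$ with probability at least $1-2e^{-u}$. This proves (5).

For (6), we enclose the recursion between two monotone ones. Let $\chi(t)=\min\{t^+,1\}$. Starting from the same initial value, define

$$U_{k+1}(\tau)=U_k(\tau)+\gamma_k\Big\{\tau-\chi\Big(\frac{U_k(\tau)-X_{k+1}}{\gamma_k}-b\Big)\Big\}.$$

Define $\tilde U_k(\tau)$ in the same way, with $-b$ replaced by $b+1$. Both recursions have bandwidth $b+1$. Their update maps are nondecreasing in the current state and in $\tau$.

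With $t=(Y_k-X_{k+1})/\gamma_k$, we have $\chi(t-b)\le B_{k+1}\le\chi(t+b+1)$. Induction therefore gives

$$\tilde U_k(\tau')\le Y_k(\tau)\le U_k(\tau'')\qquad\text{for }\tau'\le\tau\le\tau''.\tag{23}$$

Take $n+1$ equally spaced levels from $\tau_0$ to $\tau_1$. Apply (22) to $U$ and $\tilde U$ at each of them, with $u+\log(2n+2)$ in place of $u$. With probability at least $1-e^{-u}$, all the remainders are at most $Cr_n(u)$.

We have $S_n(\tau)/n=\tau-\hat F_n(Q(\tau))$, where $\hat F_n$ is the empirical distribution function of $X_2,\dots,X_{n+1}$. Massart's (1990) inequality states that $\sup_y|\hat F_n(y)-F(y)|\le\sqrt{u/(2n)}$ with probability at least $1-2e^{-u}$.

By Assumption 3.1, $Q(\tau)$ and $f(Q(\tau))$ are Lipschitz on $[\tau_0,\tau_1]$. Applying (23) with the two grid levels adjacent to $\tau$, we bound the left side of (6) by

$$(1+C/n)\sqrt{u/(2n)}+C/n+Cr_n(u)\le\sqrt{u/(2n)}+Cr_n(u).\qquad∎$$

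## References

J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. In *COLT*, 41–53, 2010.

N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

F. Brosset, T. Klein, A. Lagnoux and P. Petit. Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164, 2020.

H. Cardot, P. Cénac and A. Godichon-Baggioni. Online estimation of the geometric median in Hilbert spaces: Nonasymptotic confidence balls. *Annals of Statistics*, 45:591–614, 2017.

L. Chen, G. Keilbar and W. B. Wu. Recursive quantile estimation: Non-asymptotic confidence bounds. *Journal of Machine Learning Research*, 24:1–25, 2023.

L. Chen, G. Keilbar and W. B. Wu. Online simultaneous inference for quantiles via smoothed stochastic gradient descent. arXiv:2505.13299, 2025.

Z. Chen, S. T. Maguluri and M. Zubeldia. Concentration of contractive stochastic approximation: Additive and multiplicative noise. *Annals of Applied Probability*, 35, 2025.

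M. Costa and S. Gadat. Non asymptotic controls on a recursive superquantile approximation. *Electronic Journal of Statistics*, 15:4718–4769, 2021.

K. R. Duffy and S. P. Meyn. Large deviation asymptotics for busy periods. arXiv:1112.1815, 2011.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

S. Khodadadian and M. Zubeldia. A general-purpose theorem for high-probability bounds of stochastic approximation with Polyak averaging. arXiv:2505.21796, 2025.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

A. V. Nagaev. Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I. *Theory of Probability and Its Applications*, 14:51–64, 1969.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855, 1992.

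H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22:400–407, 1951.

D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.

Z. Wei, J. Li, L. Chen and W. B. Wu. Central limit theorems for stochastic gradient descent quantile estimators. arXiv:2503.02178, 2025.

Y. Zhang, D. Huo, Y. Chen and Q. Xie. A piecewise Lyapunov analysis of sub-quadratic SGD: Applications to robust and quantile regression. arXiv:2504.08178, 2025.
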